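# Data Splitting for Two-way Structured Regression: The Cost of an Unknown Covariance Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized matrix decomposition regression of Wang et al. (2023) selects components using the outcome, but its inferential theory requires them to be fixed. Those authors left open whether two-way structured data can be split to close this gap. We answer the question in their noise model, in which an unknown square root of the error covariance acts on i.i.d. sub-Gaussian innovations. We take both the covariance and the innovation law to be known. Suppose that the training data estimate $d\to\infty$ component scores as accurately as a fraction $f$ of an i.i.d. sample would, with $f$ bounded away from one. Require intervals to have a fixed coverage above $3/4$ after every selection rule. The smallest standardized half-length over all splitting schemes is then asymptotic to $\sqrt{dG(f)}$ whenever this quantity diverges, and is bounded when it is bounded. Here $G(f)$ is an explicit Cramér–Rao gap that vanishes only for Gaussian innovations. For skewed innovations, bounded length is possible exactly when $f=O(d^{-1/2})$. If the component loadings have comparable sizes, the same rate holds for the single rule that keeps the more important half of the components.

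## 1. Introduction

We study inference in a linear model with dependent samples, when the outcome has also been used to decide what to estimate. This problem arises with two-way structured data, where auxiliary matrices describe relations among the samples and among the variables. In a microbiome study, for instance, subjects may share an environment and taxa share a phylogeny.

For such data, Wang et al. (2023) proposed the generalized matrix decomposition regression (GMDR) and an accompanying test (GMDI). GMDR ranks components by a variable importance (VI) score computed from the outcome. The guarantees for GMDI treat the component weights as fixed, although the weights are selected from the data in applications. With independent samples, one could select on one part of the data and test on the other (Cox, 1975). In the remark after their power theorem, Wang et al. raise the possibility that no such split exists for two-way structured data.

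For Gaussian errors with known covariance, a split does exist. Adding and subtracting artificial Gaussian noise gives two independent copies of the outcome (Tian and Taylor, 2018; Rasines and Young, 2023; Leiner et al., 2025). However, the errors of Wang et al. have the form $L^\top\xi$, where the entries of $\xi$ are i.i.d. and only sub-Gaussian. Their row structure describes the covariance $L^\top L$, but not the root $L$. Whitening therefore leaves an unknown rotation of $\xi$, whose entries are uncorrelated but generally dependent. We determine what this remaining dependence costs.

### 1.1. Our Contributions

We optimize over all ways of producing training data, including nonlinear and randomized ones. The final interval may use all of the data. Let $d$ be the number of candidate components, $f$ the training fraction, and $q$ the first order at which the moments of the innovations differ from Gaussian moments. We obtain three results, the first two for coverage above $3/4$.

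First, for $d\to\infty$ and $f$ bounded away from one, we find the minimax half-length after arbitrary selection, including its leading constant whenever it diverges (Theorem 3.2). For every non-Gaussian law and fixed $f$, it is of order $\sqrt d$ standard errors. Thus splitting improves on simultaneous inference over all contrasts by at most a constant factor. This holds however large $n$ is relative to $d$. Gaussian randomization is asymptotically optimal, provided that the usual held-out statistic is modified.

Second, the rate does not depend on an adversarial selection rule. For comparable loadings and large $df^{q-1}$, the order $\sqrt{df^{q-1}}$ is already necessary for the rule that keeps the half of the components with the largest VI scores (Theorem 3.3). The rule may be announced in advance, and the root may be known up to two possibilities.

Third, we extend GMDI to weights selected on a randomized copy of the data. Given a Lindeberg condition and an accurate initial estimator, the test is valid when $df^{q-1}\to0$. For skewed innovations, an example shows that this condition is sharp (Theorem 3.4).

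The closest impossibility result is that of Dharamshi et al. (2024), who show that a Gaussian vector with unknown covariance cannot be decomposed nontrivially into independent parts. In our setting the covariance is known, independence is not required, and the obstruction is quantified. For non-Gaussian data, Rasines and Young (2023) and Perry, Panigrahi and Witten (2026) justify Gaussian randomization with independent observations and structured selection events. Russo and Zou (2016) and Banerjee (2026) bound the effect of selection from above by information measures. We know of no earlier lower bound over all splitting schemes in the present model.

Several ideas in the proofs come from elsewhere. Selection rules that know the true parameter are standard in adaptive data analysis (Hardt and Ullman, 2014). Functions with zero mean derivative, combined with conditioning on a Haar matrix, underlie orthogonal approximate message passing (Ma and Ping, 2017; Rangan, Schniter and Fletcher, 2019). We use them to hide the sign of a selection bias. Exchanging signal and noise is a classical argument in deconvolution. Expansions of the type in Proposition 3.1 appear in Guo et al. (2011) and Chen and Niles-Weed (2022).

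### 1.2. Organization and Notation

Section 2 defines splitting schemes. Section 3 states the results and examines their assumptions. Section 4 gives two examples, and Section 5 discusses limitations. All proofs are in the Supplement.

We write $\|\cdot\|$ for the Euclidean norm, and $\varphi$ and $\Phi$ for the standard normal density and distribution function. The monic Hermite polynomials orthogonal under $\varphi$ are $\mathrm{He}_k$. Scalar functions act on vectors entrywise. The constants $c$ and $C$ may change from line to line.

## 2. Data Splitting for the GMD Regression

Let $X\in\mathbb R^{n\times p}$ be fixed, and let $H$ and $Q$ be known positive definite row and column structures. Consider
$$y=X\beta^*+L^\top\xi$$
under the following assumptions.

- **(M1)** The entries of $\xi$ are i.i.d. from a fixed, known sub-Gaussian law $F$ with mean 0 and variance 1.
- **(M2)** The $n\times n$ matrix $L$ is unknown and satisfies $L^\top L=H^{-1}$.

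Assumption (M2) is the most favorable case of Assumption (A1) of Wang et al., which requires only $\|LHL^\top-\sigma^2I_n\|_2\to0$.

Let $X=USV^\top$ be the generalized matrix decomposition, so that $U^\top HU=V^\top QV=I$ and $S$ is positive and diagonal. Let $U_d$ contain $d$ candidate columns of $U$, labeled $1,\dots,d$. Their scores are
$$t=U_d^\top Hy=\theta+B\xi,\qquad \theta=U_d^\top HX\beta^*,\qquad B=U_d^\top HL^\top,$$
where $BB^\top=I_d$. The VI score of component $k$ is $t_k^2$.

Fix a variable $j$, and define its loadings by $c_k=(QVS^{-1})_{jk}$. For a diagonal weight matrix $W$ supported on the candidates, the estimators of Wang et al. satisfy
$$\beta_j^w=(QVWS^{-1}U^\top Hy)_j=\sum_{k\le d}c_kw_kt_k .$$
The coefficient of variable $j$ in the selected model is thus $\sum_kc_kw_k\theta_k$. As in Berk et al. (2013), we take this as the target. After division by the nominal standard error, it becomes a contrast $a^\top\theta$ with $\|a\|=1$.

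A *splitting scheme* uses $y$ and an independent random seed $\omega$ in two stages.

1. It releases training scores $m=m(y,\omega)\in\mathbb R^d$. A selection rule then chooses a unit vector $a=a(m)$.
2. It receives $a$ and reports an estimate $\hat\theta_a=\hat\theta_a(y,\omega)$ of $a^\top\theta$.

All maps are measurable and otherwise arbitrary. For $f\in(0,1)$ and a class $\mathcal A$ of rules, we require the following for all $\beta^*$ and all $L$ satisfying (M2).

- **(R1)** $\Pr(\|m-\theta\|^2\le d/f)\ge1/2$.
- **(R2)** $\Pr(|\hat\theta_{a(m)}-a(m)^\top\theta|\le\ell)\ge1-\alpha$ for every rule in $\mathcal A$.

A fraction $f$ of an i.i.d. sample would estimate each score with variance $1/f$, which explains (R1). Requirement (R2) is the coverage guarantee of ordinary sample splitting.

Let $\ell^*(\mathcal A)$ be the infimum of $\ell$ over all schemes satisfying (R1) and (R2). We write $\ell^*_{\rm all}$ when $\mathcal A$ contains every rule.

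*Remark.* The definition covers splitting the rows, whitening and then splitting, and adding noise of any distribution. The lower bounds also apply to intervals of random length. If an interval covers the target and has half-length at most $\ell$, jointly with probability $1-\alpha$, then its midpoint satisfies (R2).

## 3. The Cost of Data Splitting

### 3.1. The Optimal Splitting Procedure

For independent scalars $\xi\sim F$ and $z\sim N(0,1)$, let
$$T=\sqrt f\,\xi+\sqrt{1-f}\,z .$$
Denote its density by $p_f$, its score by $\rho=p_f'/p_f$, and its Fisher information by $J=\mathbb E\rho(T)^2$. Define
$$G(f)=\frac1f\Big(1-\frac1J\Big).$$
This is the variance of $T/\sqrt f$ minus its inverse Fisher information, that is, the gap in the Cramér–Rao inequality.

If $F$ is not Gaussian, let $q\ge3$ be the smallest integer for which $\kappa=\mathbb E\xi^q-\mathbb Ez^q$ is nonzero. It exists because the normal law is determined by its moments.

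**Proposition 3.1.** *Assume (M1). If $F$ is Gaussian, then $G\equiv0$. Otherwise, $G$ is positive and continuous on $(0,1)$, and*
$$\lim_{f\to0}\frac{G(f)}{f^{q-1}}=\frac{\kappa^2}{(q-1)!}.$$

Consider the two constants
$$\lambda_0=\sqrt{\frac f{1-f}},\qquad \lambda_*=\frac{J^{-1}-(1-f)}{\sqrt{f(1-f)}}.$$

**Gaussian splitting procedure:**

- **(B1)** Draw $z\sim N(0,I_d)$ and release $m=t+z/\lambda_0$.
- **(B2)** Form $v=t-\lambda z$, where $\lambda\in\{\lambda_0,\lambda_*\}$.
- **(B3)** Report $\hat\theta_a=a^\top v$.

The choice $\lambda_0$ gives the decomposition of Rasines and Young (2023), in which $m$ and $v$ are uncorrelated. The choice $\lambda_*$ allows some correlation in order to reduce the conditional bias of $v$. Our main result shows that no scheme improves on it asymptotically.

**Theorem 3.2.** *Assume (M1) and (M2), and fix $\alpha\in(0,1/4)$. Consider any sequence of designs with $d\to\infty$, and fractions $f=f_d$ with $\limsup f<1$.*

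*(a) If $dG(f)\to\infty$, then*
$$\ell^*_{\rm all}=\{1+o(1)\}\sqrt{d\,G(f)}.$$

*(b) If $dG(f)=O(1)$, then $\ell^*_{\rm all}=O(1)$.*

*Both upper bounds are attained by (B1)–(B3) with $\lambda=\lambda_*$, run at the fraction $f(1+d^{-1/4})$.*

For non-Gaussian $F$, it follows that $\ell^*_{\rm all}$ is bounded if and only if $f=O(d^{-1/(q-1)})$.

### 3.2. Selection by Variable Importance

The least favorable rules in Theorem 3.2 depend on the true parameters. We next consider a single rule that does not.

For even $d$, let $\mathcal I$ index the $d/2$ largest values of $m_k^2$, with ties broken by index. The *VI rule* selects $a_k\propto c_k\mathbf 1(k\in\mathcal I)$. This is GMDR with half of the candidates retained. Let $\ell^*_{\rm VI}$ be the minimax half-length when $\mathcal A$ contains only this rule.

**Theorem 3.3.** *Assume (M1) and (M2) with $F$ non-Gaussian, and fix $\alpha\in(0,1/4)$. Suppose that $d$ is even and $0<\max_{k\le d}|c_k|\le M\min_{k\le d}|c_k|$. There are $c,C>0$, depending only on $(F,\alpha,M)$, such that*
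$$\ell^*_{\rm VI}\ge c\sqrt{df^{q-1}}\qquad\text{whenever } df^{q-1}\ge C.$$
*The bound holds even if $L$ is known to be one of two matrices specified in the proof.*

Since $\ell^*_{\rm VI}\le\ell^*_{\rm all}$, Theorem 3.2 shows that this rate is sharp when $f$ is bounded away from one.

### 3.3. GMDI with Selected Weights

We now return to testing $\beta_j^*=0$. Let $Q=D\Delta D^\top$ be the eigendecomposition of $Q$. Suppose that an initial estimator satisfies
$$\Pr\{\|D^\top(\beta^{init}-\beta^*)\|_1\le\eta_n\}\to1\quad\text{for some }\eta_n\to0. \tag{1}$$
Wang et al. use a weighted lasso for this purpose, with $\eta_n=(\log p/n)^{1/2-r}$ and $r\in(0,1/2)$.

Run (B1) and (B2) with $\lambda=\lambda_0$, which does not require knowledge of $F$. Choose $W=W(m)$ so that $R_j=\sum_kc_k^2w_k^2>0$. Replacing $t$ by $v$ in the fully bias-corrected GMDI statistic gives
$$\hat\beta_j=\sum_{k\le d}c_kw_kv_k-\{(QVWV^\top-I_p)\beta^{init}\}_j .$$
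Define
$$\Psi_j=\eta_n\big\|\{(QVWV^\top-I_p)D\}_{j\cdot}\big\|_\infty,\qquad P_j=2\big[1-\Phi\{R_j^{-1/2}(|\hat\beta_j|-\Psi_j)_+\}\big].$$

We will also use the following *orthogonal design*. Take $n=2p$, $H=I_n$ and $X=\sqrt n\,UD^\top$ with $U^\top U=I_p$. Let $Q$ have distinct eigenvalues in $[1/2,1]$, and let every entry of row $j$ of $D$ equal $p^{-1/2}$. Then $V=D\Delta^{-1/2}$, $S=\sqrt n\,\Delta^{1/2}$ and $c_k=(np)^{-1/2}$.

**Theorem 3.4.** *Assume (M1), (M2) and (1), with $F$ non-Gaussian.*

*(a) Let $a_k=c_kw_k/\sqrt{R_j}$. If $df^{q-1}\to0$ and $\|B^\top a\|_\infty\to0$ in probability, then $\limsup\Pr(P_j\le\alpha)\le\alpha$ under $\beta_j^*=0$.*

*(b) Suppose that $q=3$, $f\to0$ and $df^2\to\infty$. Take the orthogonal design with $d=p$, $\beta^*=0$ and $w_k=\mathbf 1(fm_k^2>1)$. There is a root $L$ for which the condition on $B^\top a$ in (a) holds, but $P_j\to0$ in probability.*

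The condition on $B^\top a$ is the Lindeberg condition of Wang et al., evaluated at the selected weights.

### 3.4. On the Assumptions

We make three observations about the source of the lower bounds.

- **(O1)** Knowing the root can remove the cost. Suppose that $H=L=I_n$ is known and that $X$ consists of two identical blocks of rows. Then $U_d=2^{-1/2}(U_0^\top,U_0^\top)^\top$ for some $U_0$. Applying $\sqrt2\,U_0^\top$ to the two halves of $y$ gives independent unbiased estimates of $\theta$, each with covariance $2I_d$. For fixed $f<1/2$ and large $d$, Chebyshev's inequality gives (R1) and (R2) with $\ell=\sqrt{2/\alpha}$. On the same design, an unknown root forces a half-length of order $\sqrt d$ unless $F$ is Gaussian.

- **(O2)** The sparsity and design assumptions (A2) and (A3) of Wang et al. do not remove the cost. Our lower bounds use only means $X\beta^*$ in the span of $U_d$. In the orthogonal design, (A3) holds, and these $\beta^*$ are combinations of $d$ eigenvectors of $Q$. Hence (A2) holds with $s_0=d$ whenever $d=o\{(n/\log p)^r\}$ for some $r<1/2$.

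- **(O3)** The Lindeberg condition does not remove the cost. Under both roots in Theorem 3.3, every contrast that the VI rule can select satisfies $\|B^\top a\|_\infty\le2M/\sqrt d$. Each would give an asymptotically normal statistic if it were fixed in advance.

## 4. Two Examples

**Skewed innovations.** If $\mathbb E\xi^3\ne0$, then $q=3$. For $d^{-1/2}\ll f\ll1$, Theorem 3.2 gives
$$\ell^*_{\rm all}\sim|\mathbb E\xi^3|\,f\sqrt{d/2}.$$
Bounded length is possible exactly when $f=O(d^{-1/2})$.

**Random signs.** If $\xi=\pm1$ with equal probability, then $q=4$ and $\kappa=-2$, so the threshold is $f\asymp d^{-1/3}$. At $f=1/2$ we have $J=2\,\mathbb E\tanh(1+z)\approx1.10$, and the optimal half-length is about $0.43\sqrt d$ for large $d$. For comparison, the half-length $\{1+o(1)\}\sqrt d$ covers all contrasts simultaneously without any splitting.

## 5. Discussion

A row structure that gives the error covariance exactly is enough for inference on a fixed contrast. With non-Gaussian innovations, it is not enough to reproduce the guarantee of sample splitting. Bounded standardized length requires a training fraction that vanishes polynomially in the number of candidates.

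Our lower bounds concern the selected contrast. They do not restrict a test of $\beta_j^*$ whose weights are fixed in advance. Theorem 3.3 fixes the number of retained components, whereas Wang et al. choose it by generalized cross-validation, and it gives a rate but not a constant. It would be useful to find that constant, and to determine how much partial knowledge of $L$ restores bounded length.

## Supplement: Proofs

### S.1. Proof of Proposition 3.1 and scalar estimates

In this subsection $\xi$ and $z$ are scalars. Differentiation of $p_f$ and Gaussian integration by parts give
$$\mathbb E(z\mid T)=-\sqrt{1-f}\,\rho(T),\qquad \mathbb E\{g(T)\rho(T)\}=-\mathbb Eg'(T) \tag{S1}$$
for every polynomial $g$. Hence $J\le1/(1-f)$ and $J-1=\mathbb E\{T+\rho(T)\}^2$. The last quantity vanishes exactly when $T$, and therefore $F$, is Gaussian.

The integrand $(p_f')^2/p_f$ is continuous in $f$. It is bounded by $(1-f)^{-1}\mathbb E(z^2\mid T=x)p_f(x)$, which is continuous in $f$ and has integral $(1-f)^{-1}$. By generalized dominated convergence, $J$ and $G$ are continuous.

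Let $\zeta=\xi-\mathbb E(\xi\mid T)$ and $\nu_k(T)=\mathbb E(\zeta^k\mid T)$. Define
$$b_0(x)=\frac{x+\rho(x)}{\sqrt f},\qquad b_*(x)=\frac{x+\rho(x)/J}{\sqrt f}.$$
For $(\lambda,b)=(\lambda_0,b_0)$ or $(\lambda_*,b_*)$, identity (S1) yields
$$\xi-\lambda z=b(T)+(1+\lambda\lambda_0)\zeta,\qquad 1\le1+\lambda\lambda_0\le(1-f)^{-1}. \tag{S2}$$
Both $b_0(T)$ and $b_*(T)$ are centered, and
$$\mathbb Eb_0^2=JG,\qquad \mathbb Eb_*^2=G,\qquad \mathbb E(b_*\rho)=0,\qquad \mathbb E(b_*\xi)=G. \tag{S3}$$

Now let $F$ be non-Gaussian and $f\to0$. Write $Y=\bar O(\delta)$ if $\|Y\|_{L^s}=O(\delta)$ for every fixed $s<\infty$. By Mehler's formula, the conditional density of $T$ given $\xi$ is $\varphi(x)\mathcal M(\xi,x)$, where
$$\mathcal M(\xi,x)=\sum_{k\ge0}\frac{f^{k/2}}{k!}\mathrm{He}_k(\xi)\mathrm{He}_k(x).$$
For a polynomial $\psi$, put $N_\psi(x)=\mathbb E\{\psi(\xi)\mathcal M(\xi,x)\}$. Then
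$$\mathbb E\{\psi(\xi)\mid T\}=N_\psi(T)/N_1(T),\qquad x+\rho(x)=N_1'(x)/N_1(x).$$

The identity $\mathrm{He}_k(x)=\mathbb E(x+\mathrm iz)^k$ and sub-Gaussian moment bounds show that $\mathrm{He}_k(\xi)$ and $\mathrm{He}_k(T)$ have $L^s$ norms at most $C_s^k\sqrt{k!}$. Together with Cramér's inequality $|\mathrm{He}_k(x)|\le2\sqrt{k!}\,e^{x^2/4}$, this permits termwise integration and differentiation for small $f$. The $k$th terms of $N_\psi(T)$ and $N_1'(T)$ have $L^s$ norms $O\{(C_s\sqrt f)^k\}$.

Since $\mathbb E\,\mathrm{He}_k(\xi)=0$ for $1\le k<q$ and $\mathbb E\,\mathrm{He}_q(\xi)=\kappa$, we obtain
$$N_\psi(T)=\mathbb E\psi(\xi)+\bar O(\sqrt f),\qquad N_1'(T)=\frac{\kappa f^{q/2}}{(q-1)!}\mathrm{He}_{q-1}(T)+\bar O(f^{(q+1)/2}).$$
Jensen's inequality gives $\log N_1(x)\ge-f(x^2+1)/\{2(1-f)\}$, so $1/N_1(T)=\bar O(1)$. Therefore, for $k=2,4$,
$$b_0(T)=\frac{\kappa f^{(q-1)/2}}{(q-1)!}\mathrm{He}_{q-1}(T)+\bar O(f^{q/2}),\qquad \nu_k(T)=\mathbb E\xi^k+\bar O(\sqrt f). \tag{S4}$$
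Because $J\to1$ and $\mathbb E\,\mathrm{He}_{q-1}(T)^2\to(q-1)!$, the proposition follows from (S3). ∎

We record a consequence for non-Gaussian $F$. Uniformly over $f\le f_1<1$,
$$\mathbb Eb_*^4\le CG^2,\qquad \mathbb E|\nu_k(T)-\mathbb E\xi^k|^{2q}\le Cf^q\quad(k=2,4). \tag{S5}$$
For small $f$, this follows from (S4) and $b_*(T)=b_0(T)/J+\sqrt f\,GT$. For the remaining $f$, the left sides are bounded by conditional Jensen, and $G$ is bounded below.

### S.2. Proof of the upper bounds in Theorem 3.2

Consider the procedure at a fraction $f\le f_1<1$. Since $BB^\top=I_d$, we may represent its seed as $z=B\tilde z$ with $\tilde z\sim N(0,I_n)$. Then
$$m=\theta+B\mathbf T/\sqrt f,\qquad \mathbf T=\sqrt f\,\xi+\sqrt{1-f}\,\tilde z .$$
For fixed parameters and a fixed rule, $x=B^\top a(m)$ is a unit vector determined by $\mathbf T$. By (S2),
$$a^\top(v-\theta)=a^\top B\,b(\mathbf T)+(1+\lambda\lambda_0)\sum_{i\le n}x_i\zeta_i . \tag{S6}$$

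The matrix $\Pi=B^\top B$ is a projection of rank $d$. For any vector $Y$ with i.i.d. centered entries, expansion of $Y^\top\Pi Y$ gives
$$\mathbb E\|BY\|^2=d\,\mathbb EY_1^2,\qquad \operatorname{Var}\|BY\|^2\le2d\,\mathbb EY_1^4. \tag{S7}$$
Take $\lambda=\lambda_*$. By (S5) and (S7), the first term of (S6) has absolute value at most $\sqrt{dG}\,(1+Cd^{-1/2})$ with probability at least $1-\alpha/2$.

For the second term, note that $x_i^2\le\Pi_{ii}$ and $\sum_i\Pi_{ii}=d$. Jensen's inequality and (S5) give, for $k=2,4$,
$$\mathbb E\Big|\sum_ix_i^2\nu_k(T_i)-\mathbb E\xi_1^k\Big|^{2q}\le\sum_i\Pi_{ii}\,\mathbb E|\nu_k(T_i)-\mathbb E\xi_1^k|^{2q}\le Cdf^q. \tag{S8}$$
Given $\mathbf T$, the $\zeta_i$ are independent and centered. Thus $\mathbb E(\sum_ix_i\zeta_i)^2\le1+C(df^q)^{1/(2q)}$. Since $f^q\le CG$, Chebyshev's inequality proves (R2) with
$$\ell=\sqrt{dG}\,(1+Cd^{-1/2})+C\{1+(dG)^{1/(4q)}\}.$$
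For Gaussian $F$, we have $b_*=0$ and $\nu_2=1-f$, so a constant $\ell$ suffices.

Finally, run the procedure at $\tilde f=f(1+d^{-1/4})$. By (S7), $\tilde f\|m-\theta\|^2=d+O_P(\sqrt d)$ uniformly in the parameters. Hence (R1) holds for large $d$. For non-Gaussian $F$, Proposition 3.1 gives $G(\tilde f)/G(f)\to1$. ∎

### S.3. Proof of the lower bound in Theorem 3.2

*Step 1: Reduction to $d$ dimensions.* Extend $U_d$ to a square matrix $\bar U$ with $\bar U^\top H\bar U=I_n$. For any orthogonal $d\times d$ matrix $R$, the root defined by $L^\top=\bar U\operatorname{diag}(R,I_{n-d})$ satisfies (M2). For any $\theta$, there is a $\beta^*$ with $X\beta^*=U_d\theta$.

Under these parameters, the last $n-d$ entries of $\bar U^\top Hy$ are independent draws from $F$, and we absorb them into $\omega$. It remains to consider
$$t=\theta+R\xi,\qquad \xi\sim F^{\otimes d}. \tag{S9}$$

Suppose that, along a subsequence, (R1) and (R2) hold with $\ell\le(1-\delta)\sqrt{dG(f)}$ for some $\delta\in(0,1)$. Put $f'=f/(1+2\varepsilon)$. By Proposition 3.1, we can fix $\varepsilon>0$ so small that, for large $d$,
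$$(1-\varepsilon)(1+\varepsilon^2)^{-1/2}\sqrt{G(f')}\ge(1-\delta/2)\sqrt{G(f)}. \tag{S10}$$
We may assume that $f'\to f_\infty\in[0,1)$. Below, $T$ is formed from $\xi_1$ at the fraction $f'$.

*Step 2: A polynomial with zero mean derivative.* There are polynomials $g=g_d$, of bounded degree and with convergent coefficients, such that for large $d$,
$$\mathbb Eg'(T)=0,\qquad \mathbb Eg(T)^2=1,\qquad \mathbb E\{g(T)\xi_1\}\ge(1-\varepsilon)\sqrt{G(f')}. \tag{S11}$$

If $f_\infty=0$, normalize $\operatorname{sign}(\kappa)\mathrm{He}_{q-1}$. The identity $\mathbb E\{\mathrm{He}_k(T)\mid\xi_1\}=f'^{\,k/2}\mathrm{He}_k(\xi_1)$ gives
$$\mathbb E\,\mathrm{He}_{q-1}'(T)=0,\qquad \mathbb E\{\mathrm{He}_{q-1}(T)\xi_1\}=\kappa f'^{\,(q-1)/2}.$$
Then (S11) follows from Proposition 3.1.

If $f_\infty>0$, choose a polynomial $g_0$ close to $b_*/\sqrt G$ in $L^2(p_{f_\infty})$. Polynomials are dense in this space because the law is sub-Gaussian. At $f_\infty$, (S1) and (S3) show that $\mathbb Eg_0'(T)$, $\mathbb Eg_0(T)^2$ and $\mathbb E\{g_0(T)\xi_1\}$ can be made arbitrarily close to $0$, $1$ and $\sqrt G$. At $f'$, normalize $g_0(x)-x\,\mathbb Eg_0'(T)$. Continuity of the moments and of $G$ gives (S11).

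*Step 3: A prior.* Draw $\theta\sim N(0,d^2I_d)$ and, independently, a Haar orthogonal matrix $R$. By Pinsker's inequality, the law of $(t,R,\xi)$ is within total variation $\mathbb E\|\xi\|/(2d)\le d^{-1/2}$ of the law under which $t\sim N(0,d^2I_d)$ is independent of $(R,\xi)$. We work under the latter law, with $\theta=t-R\xi$. All probabilities change by $o(1)$.

The vector $w=m-t$ is a function of $(t,\omega)$. Let $\bar w=w/\|w\|$, or a fixed unit vector if $w=0$, and let $u=R^\top\bar w$. Given $(t,\omega)$, the vector $u$ is uniform on the sphere and independent of $\xi$. Moreover,
$$x:=R^\top(m-\theta)=\xi+\|w\|u .$$
The ratio $\|x\|^2/(d+\|w\|^2)$ has conditional mean 1 and variance $O(1/d)$, uniformly in $w$. By (R1), the event
$$\mathcal E=\{d+\|w\|^2\le(1+\varepsilon)d/f\}$$
therefore has probability at least $1/2-o(1)$.

*Step 4: A selection rule.* Draw independent $z',z''\sim N(0,I_d)$ and a uniform sign $\chi$. Define
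$$\hat\sigma^2=(1-f'\|x\|^2/d)_+,\qquad \tilde T=\sqrt{f'}\,x+\hat\sigma z',$$
$$h=g(\tilde T)+\varepsilon z'',\qquad a=\chi Rh/\|h\|,$$
with an arbitrary convention when $h=0$. For fixed $(\theta,R,z',z'',\chi)$, this is a deterministic function of $m$. Hence (R2) applies to it and remains true after averaging. By construction,
$$a^\top t-a^\top\theta=\chi\Gamma,\qquad \Gamma=h^\top\xi/\|h\|. \tag{S12}$$

*Step 5: The bias is large.* Condition on $(t,\omega)\in\mathcal E$. Put $r^2=f'\|w\|^2/d$ and $\sigma^2=1-f'-r^2$, so that $\sigma^2\ge\varepsilon/(1+2\varepsilon)$. The conditional law of $(h,\xi,u)$ depends on $(t,\omega)$ only through $r$. To obtain bounds that are uniform on $\mathcal E$, it suffices to consider sequences along which $r$ converges.

Write $u=z/\|z\|$ with $z\sim N(0,I_d)$, and let bars denote averages over coordinates. Then $\tilde T_i=\sqrt{f'}\xi_i+\hat rz_i+\hat\sigma z_i'$, where
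$$\hat r=r\big(\overline{z^2}\big)^{-1/2},\qquad \hat\sigma^2=\big(1-f'\,\overline{\xi^2}-r^2-2\sqrt{f'}\,\hat r\,\overline{\xi z}\big)_+ .$$
At the population moments, $(\hat r,\hat\sigma)$ equals $(r,\sigma)$. The variable $\sqrt{f'}\xi_1+rz_1+\sigma z_1'$ has the same joint law with $\xi_1$ as $T$, so we identify the two.

The average of any polynomial in $(\tilde T_i,\xi_i,z_i,z_i'')$ is a function of finitely many sample moments of the i.i.d. vectors $(\xi_i,z_i,z_i',z_i'')$. Since $\sigma$ is bounded below, this function is smooth near the population moments. It is also smooth in $\sqrt{f'}$, $r$ and the coefficients of the polynomial, all of which converge.

By the delta method, such an average differs from its value at the population moments by $d^{-1/2}$ times an asymptotically centered normal variable. Gaussian integration by parts gives $\mathbb E\{g(T)z_1\}=r\,\mathbb Eg'(T)=0$. Hence, for some $\varsigma\ge0$,
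$$\frac{\|h\|^2}d\xrightarrow{P}1+\varepsilon^2,\qquad h^\top\xi=d\,\mathbb E\{g(T)\xi_1\}+O_P(\sqrt d),\qquad g(\tilde T)^\top u\Rightarrow N(0,\varsigma^2). \tag{S13}$$
Since $dG(f)\to\infty$, relations (S10), (S11) and (S13) imply $\Pr(\Gamma>\ell\mid t,\omega)\to1$.

*Step 6: The sign of the bias is hidden.* Given $(u,h,\chi)$, the law of $R$ is invariant under left multiplication by orthogonal matrices that fix $\bar w$. Thus $a$ is uniform among the unit vectors satisfying $a^\top\bar w=\chi h^\top u/\|h\|$. All its information about $\chi$ is therefore contained in $\chi Y$, where
$$Y=\frac{g(\tilde T)^\top u+\varepsilon u^\top z''}{\varrho},\qquad \varrho=\frac{\|(I-uu^\top)h\|}{\sqrt d}.$$

The variable $u^\top z''$ is standard normal and independent of $(g(\tilde T)^\top u,\varrho)$. Given this pair, $Y$ is normal with mean $g(\tilde T)^\top u/\varrho$ and standard deviation $\varepsilon/\varrho$. By (S13), the mean converges in law to a centered normal variable, and the standard deviation converges to a positive constant.

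Skorokhod's representation and Scheffé's lemma now show that $Y$ converges in total variation to a centered normal law. In particular, the total variation distance between $Y$ and $-Y$ tends to zero. Since $Y$ is independent of $\chi$, no function of $(t,\omega,a)$ equals $\chi$ with conditional probability above $1/2+o(1)$, uniformly on $\mathcal E$.

If $|\hat\theta_a-a^\top\theta|\le\ell<\Gamma$, then (S12) gives $\operatorname{sign}(a^\top t-\hat\theta_a)=\chi$. Conditional coverage on $\mathcal E$ is thus at most $1/2+o(1)$. Overall noncoverage is at least $1/4-o(1)$, which contradicts $\alpha<1/4$. ∎

### S.4. Proof of Theorem 3.3

*Step 1: Two models with the same data.* We use the reduction (S9). After changing signs of components and rescaling the loadings, assume that $1\le c_k\le M$. Let $R$ be block diagonal with blocks
$$\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
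Draw independent $\xi,\xi'\sim F^{\otimes d}$ and $z\sim N(0,I_d)$. For constants $A$ and $\tau_0$ chosen below, put $\Lambda=A/\sqrt f$ and
$$e=\xi,\qquad e'=R\xi',\qquad \theta_0=\Lambda(\tau_0\mathbf 1+z),\qquad t=\theta_0+e+e'.$$

These data follow (S9) with mean $\theta_0+e'$ and rotation $I_d$. They also follow (S9) with mean $\theta_0+e$ and rotation $R$. With a common seed, the scheme returns the same $m$, $\mathcal I$ and estimate in both models.

Let $\mathcal E=\{\|m-\theta_0-e'\|^2\le d/f\}$ and $Z=\sum_{k\in\mathcal I}c_k(e_k-e_k')$. Requirements (R1) and (R2) imply
$$\Pr\big(\mathcal E\cap\{|Z|\le2\ell M\sqrt d\}\big)\ge1/2-2\alpha. \tag{S14}$$

*Step 2: The bias of a threshold rule.* Let $\tau_1$ be the median of $|\tau_0+z_1|$, and let $h(x)=\Pr(|\tau_0+x+z_1|>\tau_1)$. Then
$$h^{(q-1)}(0)=\varphi^{(q-2)}(\tau_0-\tau_1)-\varphi^{(q-2)}(\tau_0+\tau_1).$$
As $\tau_0\to\infty$, the equation $h(0)=1/2$ gives $\tau_1-\tau_0=o\{\varphi(\tau_0+\tau_1)\}$. For even $q$, the first term has a nonzero limit and the second tends to zero. For odd $q$, the second term dominates the first. We can therefore fix $\tau_0$ with $h^{(q-1)}(0)\ne0$.

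For $x\in\mathbb R^d$, let $I(x)=\{k:|x_k|>\Lambda\tau_1\}$. Define $Z_0=\sum_{k\in I(t)}c_k(e_k-e_k')$.

The independent variables $e_k$ and $e_k'$ have equal moments through order $q-1$. Additivity of cumulants gives $\mathbb Ee_k^q-\mathbb Ee_k'^{\,q}=\kappa\pi_k$, where $\pi_k=1-\sum_lR_{kl}^q\ge1-2^{-1/2}$.

The expectation $\mathbb E\{(e_k+e_k')^i(e_k-e_k')\}$ would vanish if $e_k'$ were an independent copy of $e_k$. It therefore equals 0 for $i\le q-2$ and $\kappa\pi_k$ for $i=q-1$. Since $h$ has bounded derivatives, Taylor's theorem yields
$$\mathbb EZ_0=\sum_kc_k\,\mathbb E\Big\{h\Big(\frac{e_k+e_k'}\Lambda\Big)(e_k-e_k')\Big\}=\frac{\kappa\,h^{(q-1)}(0)}{(q-1)!\,\Lambda^{q-1}}\sum_kc_k\pi_k+O(d\Lambda^{-q}).$$
Also, $Z_0$ is a sum over $d/2$ independent blocks. For large $A$, we conclude that
$$|\mathbb EZ_0|\ge c\,d\Lambda^{1-q},\qquad \operatorname{Var}Z_0\le Cd. \tag{S15}$$

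*Step 3: The VI rule is close to the threshold rule.* For $\delta>0$, let $N$ count the indices with $\big||\tau_0+z_k|-\tau_1\big|\le\delta$, so that $\mathbb EN\le2\delta d$. For every $x$,
$$|I(x)\triangle I(\theta_0)|\le N+\|x-\theta_0\|^2/(\delta\Lambda)^2.$$
The sets $\mathcal I$ and $I(m)$ are nested, and hence
$$|\mathcal I\triangle I(t)|\le\big||I(\theta_0)|-d/2\big|+2|I(m)\triangle I(\theta_0)|+|I(t)\triangle I(\theta_0)|.$$
Here $|I(\theta_0)|$ is binomial with parameters $d$ and $1/2$. In addition, $\mathbb E(\|m-\theta_0\|^2\mathbf 1_{\mathcal E})\le4d/f$ and $\mathbb E\|t-\theta_0\|^2=2d$. Taking $\delta=A^{-2/3}$ gives
$$\mathbb E\{|\mathcal I\triangle I(t)|\mathbf 1_{\mathcal E}\}\le\sqrt d+16\,dA^{-2/3}. \tag{S16}$$

*Step 4: Few changes cannot cancel the bias.* Let $\mu=\mathbb E(e-e'\mid t)$. Write $z=(z^{(1)}+Rz^{(2)})/\sqrt2$ with independent standard normal vectors $z^{(1)}$ and $z^{(2)}$. At the fraction $f_0=(1+\Lambda^2/2)^{-1}$, form $T^{(1)}$ from $(\xi,z^{(1)})$ and $T^{(2)}$ from $(\xi',z^{(2)})$. Then
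$$t=\Lambda\tau_0\mathbf 1+(T^{(1)}+RT^{(2)})/\sqrt{f_0}.$$
The vector $z^{(1)}-Rz^{(2)}$ is centered and independent of $t$. By (S2), it follows that $\mu=\mathbb E\{b_0(T^{(1)})-Rb_0(T^{(2)})\mid t\}$. Thus (S4) gives
$$\mathbb E\|\mu\|^2\le Cd\Lambda^{2-2q}. \tag{S17}$$

The coefficients $s_k=c_k\{\mathbf 1(k\in\mathcal I)-\mathbf 1(k\in I(t))\}$ are functions of $(t,\omega)$, and
$$Z-Z_0=s^\top\mu+s^\top(e-e'-\mu).$$
The blocks remain independent given $(t,\omega)$, so the last term has second moment at most $Cd$. The first term has absolute value at most $M|\mathcal I\triangle I(t)|^{1/2}\|\mu\|$. By Cauchy–Schwarz and (S15)–(S17),
$$\mathbb E\{|Z-\mathbb EZ_0|\mathbf 1_{\mathcal E}\}\le C\sqrt d+Cd\Lambda^{1-q}(d^{-1/2}+A^{-2/3})^{1/2},$$
where $C$ does not depend on $A$.

Choose $A$ large, and then require $df^{q-1}$ to be large. By (S15), the right side is then less than $(1/4-\alpha)|\mathbb EZ_0|$. Markov's inequality gives
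$$\Pr\big(\mathcal E\cap\{|Z|<|\mathbb EZ_0|/2\}\big)<1/2-2\alpha.$$
Comparison with (S14) shows that $2\ell M\sqrt d\ge|\mathbb EZ_0|/2$. Hence $\ell\ge c\sqrt{df^{q-1}}$. ∎

### S.5. Proof of Theorem 3.4

Since $\sum_kc_kw_k\theta_k=(QVWV^\top\beta^*)_j$, we have
$$\hat\beta_j-\beta_j^*=\sqrt{R_j}\,a^\top(v-\theta)+\{(QVWV^\top-I_p)(\beta^*-\beta^{init})\}_j . \tag{S18}$$
On the event in (1), the last term has absolute value at most $\Psi_j$ for every $W$.

(a) It suffices to prove that $a^\top(v-\theta)\Rightarrow N(0,1)$. Apply (S6) with $\lambda=\lambda_0$. The first term has second moment at most $dJG\to0$, and $1+\lambda_0^2\to1$.

By (S8), the conditional variance $\sum_ix_i^2\nu_2(T_i)$ tends to 1 in probability. Also,
$$\sum_ix_i^4\nu_4(T_i)\le\|x\|_\infty^2\sum_ix_i^2\nu_4(T_i)\xrightarrow{P}0.$$
Lyapunov's theorem, applied conditionally on $\mathbf T$, proves the claim.

(b) Take the root from Step 1 of Section S.3 with $R=I_d$. Then $w_k=\mathbf 1(|T_k|>1)$ and $d^{-1}\sum_kw_k\to2\Phi(-1)$ in probability. Consequently, $\|B^\top a\|_\infty=(\sum_kw_k)^{-1/2}\to0$ in probability.

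The variables $w_kv_k$ are i.i.d. with bounded variance. By (S2) and (S4), their mean is
$$\mathbb E\{\mathbf 1(|T|>1)b_0(T)\}=\frac{\kappa f}2\int_{|x|>1}(x^2-1)\varphi(x)\,dx+o(f)=\kappa\varphi(1)f+o(f).$$
Since $f\sqrt d\to\infty$, it follows that $|a^\top v|\to\infty$ in probability.

In the orthogonal design, $(QVWV^\top-I_p)D=D(W-I_p)$ and $R_j=\sum_kw_k/(np)$. Hence $\Psi_j/\sqrt{R_j}=O_P(\eta_n)=o_P(1)$. Equation (S18) now gives $P_j\to0$ in probability. ∎
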